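# The Worst-Case Price of a Shared Response Pool: A Square-Root Volume Law for Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A pool of language-model responses can be generated once and reweighted for whichever preference arrives later. The pool size guaranteed by PoolAlign is linear in the coverage coefficient of the proposal, and its lower bound concerns one fixed proposal. We determine how much can be gained by designing the pool when the score is $\langle\theta,r(y)\rangle$, with preferences and reward vectors in convex bodies $\Theta,R\subset\mathbb R^m$. In the worst case over reference policies and reward maps, the smallest achievable bound on the importance weights at temperature $\beta$ is

$$\mathcal V_\infty=(1+o(1))\sqrt{|\Theta|\,|R|}\;(2\pi\beta)^{-m/2}\qquad(\beta\to0).$$

When $\Theta=R$, we give an exact formula at every temperature. The corresponding second-moment coefficient always lies between $\mathcal V_\infty/4$ and $\mathcal V_\infty$. Finally, suppose that the number $d$ of evaluation criteria is at least a fixed polynomial in $1/\epsilon$ and in a covering number of $\Theta$. Then the worst-case pool size for small error $\epsilon$ is of exact order $\mathcal V_\infty\epsilon^{-2}\log d$. The lower bound holds even for pools chosen with full knowledge of the instance.

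## 1 Introduction

Users of one language model weigh its rewards differently. Anonymous (2027) proposes to serve them from a single pool of responses, drawn from a proposal $q$ before the preference is known. Their algorithm PoolAlign attains error $\epsilon$ with about $\Gamma\epsilon^{-2}$ responses, up to logarithms, where $\Gamma$ bounds the second moment of the target-to-proposal ratio. They show that this is tight for a fixed proposal, and leave open a lower bound for unrestricted proposal design.

The choice of proposal matters. Their running example is a convex combination of $D$ rewards. For rewards in $[0,1]$, sampling from the reference policy guarantees only $\Gamma\le e^{1/\beta}$. Mixing the targets of a preference net gives $\Gamma=O(\beta^{-(D-1)})$ for fixed $D$. We ask how small the best proposal can make $\Gamma$, and whether a cleverly selected pool can be smaller still.

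The exponent turns out to be half of the net exponent. The main difficulty is the sharp constant. The worst reference policy may change with $\beta$, and it may be discrete at exactly the scale where a Laplace approximation would be made. No central limit theorem is available.

We avoid approximation by expressing the optimal coverage as the reciprocal of an energy. Symmetrizing this energy cancels all partition functions and leaves a kernel that dominates a Gaussian. Positive definiteness then gives the sharp upper bound. Responses placed along an optimal transport map from $\Theta$ to $R$ attain it.

Our contributions are as follows.

- **An exact formula.** For $\Theta=R$, the worst-case optimal envelope equals the Gaussian maximum diversity of $\Theta$. For all $\Theta$ and $R$, the second-moment coefficient is within a factor four of the envelope (Theorem 3).
- **A sharp volume law.** For fixed $\Theta$ and $R$, we find the low-temperature asymptotics of the envelope, including the constant (Theorem 4). For $D$ bounded rewards, we also find the order of its logarithm for all $D$ and $\beta$ (Theorem 5).
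- **A lower bound for every pool.** With polynomially many criteria, no selection of responses beats PoolAlign with the best proposal by more than a universal factor in the worst case (Theorem 6).

All proofs are in the Appendix.

## 2 Related Work

**Shared pools.** Anonymous (2027) shows that the optimal coverage of $N$ targets lies between $1$ and $N$, and approaches $N$ in an example with one reward coordinate per target. We keep the number of coordinates fixed and allow a continuum of preferences. We use their guarantee for the upper half of Theorem 6.

**Universal coding.** The optimal envelope is the Shtarkov sum of the target family, whose logarithm is the minimax coding regret (Shtarkov, 1987). Rissanen (1996) gives its asymptotics for repeated observations from a fixed regular model. Applying Cauchy–Schwarz to the Fisher-information integral in his formula suggests our constant, but gives no bound over arbitrary base measures. Mourtada (2023) computes the sum exactly for Gaussian location families. Chardon, Pathak and Zhivotovskiy (2026) bound it over all designs in logistic regression. We maximize over all finite base measures, and know of no earlier sharp result for that problem. In one dimension, a related square-root saving underlies the cooling schedules of Štefankovič, Vempala and Vigoda (2009).

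**Optimal transport and energy.** Several of our tools are borrowed.

- Carlier, Pegon and Tamanini (2023) use the coordinates of Minty (1962) to obtain the exponent $m/2$ in entropic transport with bounded marginal densities.
- Kim, McCann and Warren (2010) show that optimal maps maximize a pseudo-Riemannian volume. The last step of our upper bound is an instance of their principle.
- Maximum diversity is studied by Leinster and Roff (2021).
- Comparing a positive-definiteness bound with a random construction is standard for Gaussian energy (Cohn and de Courcy-Ireland, 2018).
- The blocks in our pool lower bound are a variant of approximate Carathéodory lower bounds (Mirrokni et al., 2017).

## 3 Problem Formulation

### 3.1 Linear Preferences

We consider one prompt, since different prompts have separate pools. Fix $\beta>0$ and convex bodies $\Theta,R\subset\mathbb R^m$, meaning compact convex sets with nonempty interior. We write $|\cdot|$ for the volume of a set and $\|\cdot\|$ for the Euclidean norm.

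An *instance* $I$ consists of a finite response set $\mathcal Y$, a reference policy $\pi_0$ with full support, and a reward map $r:\mathcal Y\to R$. The target of $\theta\in\Theta$ is

$$\pi^\star_\theta(y)=\pi_0(y)\,e^{(\langle\theta,r(y)\rangle-\psi(\theta))/\beta},\qquad \psi(\theta)=\beta\log\sum_y\pi_0(y)\,e^{\langle\theta,r(y)\rangle/\beta}.$$

The *$D$-reward model* has $D\ge2$ rewards $\tilde r(y)\in[0,1]^D$, with preferences in the probability simplex. Put $m=D-1$ and $r_i=\tilde r_i-\tilde r_D$, and absorb $e^{\tilde r_D/\beta}$ into $\pi_0$. The model then becomes the case

$$\Theta=\Big\{\theta\ge0:\sum_{i\le m}\theta_i\le1\Big\},\qquad R=[0,1]^m+[-\mathbf 1,0],\tag{1}$$

where $[-\mathbf 1,0]$ is a line segment. Here $|\Theta|=1/m!$ and $|R|=m+1$.

### 3.2 Optimal Coverage

The two coverage coefficients of a proposal are

$$\Gamma_2(q)=\max_\theta\sum_y\frac{\pi^\star_\theta(y)^2}{q(y)},\qquad \Gamma_\infty(q)=\max_{\theta,y}\frac{\pi^\star_\theta(y)}{q(y)}.$$

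For $p\in\{2,\infty\}$, define

$$V_p(I)=\min_q\Gamma_p(q),\qquad \mathcal V_p=\sup_I V_p(I).$$

Since $\Gamma_2\le\Gamma_\infty$ and scores are bounded, $1\le\mathcal V_2\le\mathcal V_\infty<\infty$.

For each response $y$, choose a preference $\theta(y)$ maximizing $\pi^\star_\theta(y)$, and call the maximum $\nu(y)$. Summing $\nu(y)\le\Gamma_\infty(q)q(y)$ over $y$ gives Shtarkov's formula

$$V_\infty(I)=\nu(\mathcal Y),\qquad\text{attained by } q^\star=\nu/\nu(\mathcal Y).\tag{2}$$

### 3.3 Optimal Pool Size

A set $S\subseteq\mathcal Y$ *serves* a class $\mathcal F$ of functions $\mathcal Y\to[-1,1]$ to error $\epsilon$ if, for every $\theta\in\Theta$, some distribution $\widehat\pi_\theta$ on $S$ satisfies

$$\max_{f\in\mathcal F}\big|\mathbb E_{\widehat\pi_\theta}f-\mathbb E_{\pi^\star_\theta}f\big|\le\epsilon .$$

Let $M^\star(\epsilon,d)$ be the least $M$ such that every instance and every class of at most $d$ criteria admit such a set of at most $M$ responses. A lower bound on $M^\star$ therefore applies to any proposal, any adaptive sampler and any reweighting rule.

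## 4 Coverage as an Energy

Consider triples $z=(\theta,r,a)\in\Theta\times R\times\mathbb R$. A triple describes a response with reward vector $r$ and reference weight $e^{-a/\beta}$, together with a preference meant to select it. For a compactly supported probability measure $\lambda$ on triples, define

$$P(z,z')=\exp\frac{\langle\theta,r'-r\rangle-(a'-a)}{\beta},\qquad \mathcal E(\lambda)=\iint P\,d\lambda\,d\lambda .$$

Thus $P(z,z')$ gives the odds of the response $z'$ against $z$ under the preference attached to $z$.

**Lemma 1 (Energy formula).** *For every $\lambda$ and $n\ge1$, there are an instance on $[n]$ and preferences $\theta_1,\dots,\theta_n$ with*

$$\sum_{i=1}^n\pi^\star_{\theta_i}(i)\ge\frac{n}{1+(n-1)\mathcal E(\lambda)}.\tag{3}$$

*Moreover, $\mathcal V_\infty=\sup_\lambda1/\mathcal E(\lambda)$.*

For compact $K\subset\mathbb R^m$, the *Gaussian maximum diversity* is

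$$\operatorname{Div}_\beta(K)=\sup_\sigma\Big(\iint e^{-\|u-u'\|^2/(2\beta)}\,d\sigma(u)\,d\sigma(u')\Big)^{-1},$$

where $\sigma$ ranges over probability measures on $K$. For an invertible matrix $T$, put

$$u_T(\theta,r)=\tfrac12\big(T\theta+T^{-\top}r\big).$$

**Lemma 2 (Gaussian comparison).** *Fix an instance and a set $S\subseteq\mathcal Y$. If a compact set $K$ contains $u_T(\theta(y),r(y))$ for all $y\in S$, then*

$$\nu(S)\le\operatorname{Div}_\beta(K).\tag{4}$$

*If $G\sim\mathcal N(0,\frac\beta2 I)$ and $W$ is compact with positive volume, then*

$$\operatorname{Div}_\beta(K)\le\frac{|K+W|}{(2\pi\beta)^{m/2}\,\mathbb P(G\in W)^2}.\tag{5}$$

Inequality (4) holds for every subset $S$ and every $T$. This lets us choose a different $T$ in each small region, which produces the sharp constant.

## 5 Theoretical Guarantees

### 5.1 Optimal Coverage

**Theorem 3 (All temperatures).** *For all convex bodies $\Theta,R\subset\mathbb R^m$ and all $\beta>0$,*

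$$\tfrac14\mathcal V_\infty\le\mathcal V_2\le\mathcal V_\infty .$$

*If $\Theta=R=K$, then $\mathcal V_\infty=\operatorname{Div}_\beta(K)$.*

For a given proposal, the second moment can be far smaller than the envelope. Theorem 3 shows that this advantage is at most a factor four once the proposal is optimized and the worst instance is taken.

**Theorem 4 (Volume law).** *For fixed convex bodies $\Theta,R\subset\mathbb R^m$,*

$$\lim_{\beta\to0}(2\pi\beta)^{m/2}\,\mathcal V_\infty=\sqrt{|\Theta|\,|R|}.$$

**Remark (two interpretations).** If $\Theta$ is origin-symmetric and the only restriction on rewards is $|\langle\theta,r\rangle|\le1$ for all $\theta\in\Theta$, then $R$ is the polar body of $\Theta$. The limit is then the square root of the Mahler volume. In coding terms, every exponential family of Section 3.1 has minimax regret at most

$$\frac m2\log\frac1{2\pi\beta}+\frac12\log\big(|\Theta||R|\big)+o(1).$$

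The error term is uniform over base measures, and the additive constant cannot be lowered.

**Theorem 5 ($D$ bounded rewards).** *In the $D$-reward model, with $m=D-1$, the following hold.*

1. *For fixed $D$ and $\beta\to0$, $\ \mathcal V_\infty\sim\sqrt{D/(D-1)!}\,(2\pi\beta)^{-(D-1)/2}$.*
2. *If $m\beta\le1$, then $(2\pi m\beta)^{-m/2}\le\mathcal V_\infty\le4\,(22/(m\beta))^{m/2}$.*
3. *If $m\beta\ge1$, then $e^{1/(5\beta)}\le\mathcal V_\infty\le e^{1/\beta}$.*
4. *If $D=2$, then $\mathcal V_\infty\le1+(2\beta)^{-1/2}$.*

*For all $D$ and $\beta$, we have $\log\mathcal V_\infty\asymp m\log(1+1/(m\beta))$ with universal constants.*

Proposal design thus changes the order of the worst-case exponent exactly when $D$ is much smaller than $1/\beta$. For example, take two rewards of range $8$ and $\beta=0.3$, values comparable to those in Table 6 of Anonymous (2027). The reference-policy bound exceeds $10^{11}$, whereas the optimal envelope is below $4.7$.

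### 5.2 Pool Size Lower Bound

Let $N$ be the covering number of $\Theta$ at radius $\beta\epsilon/10$ in the metric $\max_{r\in R}|\langle\theta-\theta',r\rangle|$.

**Theorem 6 (Every pool).** *Let $0<\epsilon\le1/20$ and $d\ge\mathcal V_\infty^2\epsilon^{-16}$. Then*

$$M^\star(\epsilon,d)\ge\frac{\mathcal V_\infty\log_2d}{9600\,\epsilon^2}.$$

*If also $d\ge N$, then $M^\star(\epsilon,d)\le C\,\mathcal V_\infty\epsilon^{-2}\log d$ for a universal constant $C$. PoolAlign with the proposal $q^\star$ attains this bound with probability at least $1/2$.*

Both conditions on $d$ hold when $d\ge4N^2\epsilon^{-16}$, because mixing the targets of the net gives $\mathcal V_\infty\le e^{\epsilon/5}N$. Some condition is necessary, since two well-chosen responses serve a single criterion.

In the $D$-reward model, $N\le(1+20/(\beta\epsilon))^{D-1}$. Hence, for fixed $D$, small $\beta$ and polynomially many criteria,

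$$M^\star(\epsilon,d)\asymp\sqrt{\frac{D}{(D-1)!}}\;(2\pi\beta)^{-(D-1)/2}\;\frac{\log d}{\epsilon^2}.$$

## 6 Conclusion

For linear preferences at low temperature, the worst-case price of sharing a pool is governed by $\sqrt{|\Theta||R|}$. With enough criteria, no pool design avoids this price. This answers the unrestricted-design question of Anonymous (2027) for linear scores in that regime.

Two limitations remain. We determine the leading constant of $\mathcal V_2$ only within a factor four. The proposal $q^\star$ is also an oracle, so the upper bounds count pool responses and not the computation needed to sample them.

## References

Anonymous. Provably efficient test-time alignment via shared candidate response pools. Under review at ICLR, 2027.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5, 1992.

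G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 62, 2023.

H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

H. Cohn and M. de Courcy-Ireland. The Gaussian core model in high dimensions. *Duke Math. J.*, 167, 2018.

Y.-H. Kim, R. McCann and M. Warren. Pseudo-Riemannian geometry calibrates optimal transportation. *Math. Res. Lett.*, 17, 2010.

T. Leinster and E. Roff. The maximum entropy of a metric space. *Q. J. Math.*, 72, 2021.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

V. Mirrokni, R. Paes Leme, A. Vladu and S. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

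J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, 42, 1996.

Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

D. Štefankovič, S. Vempala and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## Appendix A: Proofs

### A.1 The Energy Formula and Gaussian Comparison

**Proof of Lemma 1.** Draw $z_1,\dots,z_n$ independently from $\lambda$. Since $P(z,z)=1$,

$$\mathbb E\sum_{i,j}P(z_i,z_j)=n+n(n-1)\mathcal E(\lambda).$$

Fix a realization whose sum is at most this value. Write $z_i=(\theta_i,r_i,a_i)$, and define an instance by $r(i)=r_i$ and $\pi_0(i)\propto e^{-a_i/\beta}$. Then $\pi^\star_{\theta_i}(i)=1/\sum_jP(z_i,z_j)$. Cauchy–Schwarz gives

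$$\sum_i\pi^\star_{\theta_i}(i)\ge\frac{n^2}{\sum_{i,j}P(z_i,z_j)},$$

which proves (3). By (2), letting $n\to\infty$ yields $\mathcal V_\infty\ge1/\mathcal E(\lambda)$.

Conversely, given an instance, put

$$a(y)=\langle\theta(y),r(y)\rangle-\psi(\theta(y)),\qquad z_y=(\theta(y),r(y),a(y)).$$

Then $\nu(y)=\pi_0(y)e^{a(y)/\beta}$, and substitution gives

$$\nu(y')\,P(z_y,z_{y'})=\pi^\star_{\theta(y)}(y').\tag{6}$$

The right side sums to one over $y'$. The measure giving mass $\nu(y)/\nu(\mathcal Y)$ to $z_y$ therefore has energy $1/\nu(\mathcal Y)=1/V_\infty(I)$. ∎

**Proof of Lemma 2.** By (6),

$$\sum_{y,y'\in S}\nu(y)\nu(y')P(z_y,z_{y'})=\sum_{y\in S}\nu(y)\,\pi^\star_{\theta(y)}(S)\le\nu(S).\tag{7}$$

The offsets $a,a'$ cancel in the product $P(z,z')P(z',z)$. Hence the AM–GM inequality gives

$$\frac{P(z,z')+P(z',z)}2\ge\exp\Big(-\frac{\langle\theta-\theta',r-r'\rangle}{2\beta}\Big).$$

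Apply $\langle v,w\rangle\le\|(v+w)/2\|^2$ with $v=T(\theta-\theta')$ and $w=T^{-\top}(r-r')$. This gives

$$\langle\theta-\theta',r-r'\rangle\le\|u_T(\theta,r)-u_T(\theta',r')\|^2 .$$

The left side of (7) is therefore at least $\nu(S)^2/\operatorname{Div}_\beta(K)$, which proves (4).

For (5), let $\phi$ be the density of $G$. Every probability measure $\sigma$ on $K$ satisfies

$$\iint e^{-\|u-u'\|^2/(2\beta)}\,d\sigma\,d\sigma=(2\pi\beta)^{m/2}\int(\sigma*\phi)^2 .$$

The density $\sigma*\phi$ gives mass at least $\mathbb P(G\in W)$ to $K+W$. By Cauchy–Schwarz, the last integral is at least $\mathbb P(G\in W)^2/|K+W|$. ∎

Take $W$ to be a ball, let $\beta\to0$, and then shrink the ball. For every compact $K$, we obtain

$$\limsup_{\beta\to0}(2\pi\beta)^{m/2}\operatorname{Div}_\beta(K)\le|K|.\tag{8}$$

**Proof of Theorem 3.** Given $\lambda$, apply (3) with $n=\lceil1/\mathcal E(\lambda)\rceil$. The numbers $p_i=\pi^\star_{\theta_i}(i)$ satisfy $\sum_ip_i\ge n/2$. For every proposal $q$,

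$$\Gamma_2(q)\ge\max_i\frac{p_i^2}{q(i)}\ge\sum_ip_i^2\ge\frac n4\ge\frac1{4\mathcal E(\lambda)}.$$

Taking the supremum over $\lambda$ gives $\mathcal V_2\ge\mathcal V_\infty/4$.

Now let $\Theta=R=K$. Convexity gives $(\theta+r)/2\in K$, so (4), with $T$ the identity, shows that $\mathcal V_\infty\le\operatorname{Div}_\beta(K)$. On triples of the form $(x,x,\|x\|^2/2)$, the kernel $P$ equals $e^{-\|x-x'\|^2/(2\beta)}$. Lemma 1 gives the reverse inequality. ∎

### A.2 The Volume Law

We use two classical results.

**Fact A (Moreau, 1965).** Let $\psi$ be a proper, lower semicontinuous convex function on $\mathbb R^m$. Every $u$ has a unique decomposition

$$2u=\vartheta(u)+\varrho(u),\qquad\varrho(u)\in\partial\psi(\vartheta(u)).$$

Both $\vartheta$ and $\varrho$ are Lipschitz and are gradients of convex functions. In particular, their Jacobians exist and are symmetric positive semidefinite almost everywhere.

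**Fact B (Brenier, 1991; Caffarelli, 1992; see Villani, 2003, Chapter 4).** For convex bodies $\Theta,R$, there is a convex function $\varphi\in C^2(\operatorname{int}\Theta)$ whose gradient takes values in $R$ and satisfies $\det\nabla^2\varphi=|R|/|\Theta|$.

**Proof of Theorem 4, lower bound.** Fix a convex body $\Theta'\subset\operatorname{int}\Theta$. Let $\lambda$ be the law of

$$\big(\theta,\ \nabla\varphi(\theta),\ \langle\theta,\nabla\varphi(\theta)\rangle-\varphi(\theta)\big)$$

for $\theta$ uniform on $\Theta'$. On these triples $P=e^{-\mathcal B(\theta,\theta')/\beta}$, where

$$\mathcal B(\theta,\theta')=\varphi(\theta)-\varphi(\theta')-\langle\nabla\varphi(\theta'),\theta-\theta'\rangle .$$

The Hessian of $\varphi$ is continuous and positive definite. Hence $\mathcal B(\theta,\theta')\ge c\|\theta-\theta'\|^2$ on $\Theta'\times\Theta'$ for some $c>0$.

For $\theta'\in\operatorname{int}\Theta'$, substitute $\theta=\theta'+\sqrt\beta\,v$. Dominated convergence gives

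$$(2\pi\beta)^{-m/2}\int_{\Theta'}e^{-\mathcal B(\theta,\theta')/\beta}\,d\theta\;\longrightarrow\;\big(\det\nabla^2\varphi(\theta')\big)^{-1/2}=\sqrt{|\Theta|/|R|}.$$

The left side is bounded uniformly in $\theta'$ and $\beta$, so we may integrate over $\theta'$:

$$(2\pi\beta)^{-m/2}\mathcal E(\lambda)\longrightarrow\frac{\sqrt{|\Theta|/|R|}}{|\Theta'|}.$$

Lemma 1 gives $\liminf(2\pi\beta)^{m/2}\mathcal V_\infty\ge|\Theta'|\sqrt{|R|/|\Theta|}$. Let $|\Theta'|\uparrow|\Theta|$. ∎

**Proof of Theorem 4, upper bound.** Take any sequence $\beta_k\to0$ and any instances $I_k$. On $\Theta\times R$, define

$$\mu_k=(2\pi\beta_k)^{m/2}\sum_y\nu_k(y)\,\delta_{(\theta_k(y),\,r_k(y))}.$$

Its total mass is $(2\pi\beta_k)^{m/2}V_\infty(I_k)$, which is bounded by (4) and (8).

The functions $\psi_k$ are convex and uniformly Lipschitz on $\mathbb R^m$, with $\psi_k(0)=0$. Along a subsequence, $\mu_k\to\mu$ weakly and $\psi_k\to\psi$ uniformly on $\Theta$. It suffices to prove that $\mu(\Theta\times R)\le\sqrt{|\Theta||R|}$.

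*Step 1: the limit lies on a subdifferential.* Set $\psi=+\infty$ outside $\Theta$. By the maximizing property of $\theta_k(y)$, every atom $(\theta,r)$ of $\mu_k$ satisfies

$$\psi_k(\theta')\ge\psi_k(\theta)+\langle r,\theta'-\theta\rangle\qquad\text{for all }\theta'\in\Theta .$$

Every point in the support of $\mu$ is a limit of such atoms. Thus $\mu$ is supported on the compact set

$$\mathcal G=\{(\theta,r)\in\Theta\times R:r\in\partial\psi(\theta)\}.$$

*Step 2: a bound for every $T$.* Let $E\subset\mathbb R^{2m}$ be compact, and let $O_\eta$ be its open $\eta$-neighborhood. Weak convergence, (4) and (8) give

$$\mu(E)\le\liminf_k\mu_k(O_\eta)\le\big|u_T(\overline{O_\eta})\big|.$$

Letting $\eta\downarrow0$ yields

$$\mu(E)\le|u_T(E)|.\tag{9}$$

*Step 3: optimizing $T$ pointwise.* Let $\bar\mu$ and $U$ be the images of $\mu$ and $\mathcal G$ under $(\theta,r)\mapsto(\theta+r)/2$. By Fact A, the inverse of this map on $U$ is $u\mapsto(\vartheta(u),\varrho(u))$. Put

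$$F_T=\tfrac12\big(T\vartheta+T^{-\top}\varrho\big).$$

Then (9) gives $\bar\mu(E)\le|F_T(E)|$ for every compact $E\subset\mathbb R^m$. When $T$ is the identity, so is $F_T$. Hence $\bar\mu$ has a density $g\le1$, which vanishes outside $U$.

Let $u$ be a Lebesgue point of $g$ at which $\vartheta$ and $\varrho$ have symmetric positive semidefinite Jacobians $J_\vartheta$ and $J_\varrho$. Almost every point has these properties.

The image under $F_T$ of the ball of radius $t$ about $u$ lies within $o(t)$ of its image under the linearization at $u$. Comparing volumes and letting $t\downarrow0$ gives, for every invertible $T$,

$$g(u)\le\Big|\det\tfrac12\big(TJ_\vartheta+T^{-\top}J_\varrho\big)\Big|.$$

The two Jacobians sum to twice the identity. They therefore share an orthonormal eigenbasis, with eigenvalues $\alpha_i$ and $2-\alpha_i$. Taking $T$ diagonal in this basis gives

$$g(u)\le\prod_{i=1}^m\inf_{t>0}\frac{t\alpha_i+(2-\alpha_i)/t}{2}=\sqrt{\det J_\vartheta\,\det J_\varrho}.\tag{10}$$

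*Step 4: integration.* We have $\vartheta(U)\subseteq\Theta$. Every preimage of $\theta$ under $\vartheta$ has the form $(\theta+r)/2$ with $r\in\partial\psi(\theta)$. This subdifferential is a singleton for almost every $\theta\in\Theta$. The area formula for Lipschitz maps gives

$$\int_U\det J_\vartheta\le|\Theta|.$$

Likewise $\varrho(U)\subseteq R$, and the preimages of $r$ are indexed by $\partial\psi^*(r)$. The conjugate $\psi^*$ is finite and convex, so this set is almost everywhere a singleton. Hence $\int_U\det J_\varrho\le|R|$.

By (10) and Cauchy–Schwarz,

$$\mu(\Theta\times R)=\int_Ug\le\sqrt{|\Theta|\,|R|}.\qquad∎$$

### A.3 Bounded Rewards

**Proof of Theorem 5.** Part 1 is Theorem 4 applied to (1).

*Lower bounds.* For $x\in[0,1]^m$, the triple $(x/m,\ x,\ \|x\|^2/(2m))$ is admissible. On these triples, $P=e^{-\|x-x'\|^2/(2m\beta)}$. Let the coordinates of $x$ be independent and uniform, first on $[0,1]$ and then on $\{0,1\}$. Lemma 1 gives

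$$\mathcal V_\infty\ge\max\Big\{(2\pi m\beta)^{-m/2},\ \Big(1+\tanh\frac1{4m\beta}\Big)^m\Big\}.\tag{11}$$

The first term gives the lower bound in part 2. For $0\le t\le1/4$, we have $\log(1+\tanh t)=t-\log\cosh t\ge7t/8$. The second term therefore gives the lower bound in part 3.

*Upper bound in part 2.* Take $T$ to be $\sqrt m$ times the identity. Since $R\subseteq[-1,1]^m$, the set $u_T(\Theta\times R)$ lies in the $\ell_1$ ball of radius $\sqrt m$.

Let $W$ be the $\ell_1$ ball of radius $2\sqrt{m/\pi}$. Because $m\beta\le1$,

$$\mathbb E\|G\|_1=m\sqrt{\beta/\pi}\le\sqrt{m/\pi},$$

so Markov's inequality gives $\mathbb P(G\in W)\ge1/2$. With $c=1+2/\sqrt\pi$, Lemma 2 and $m!\ge(m/e)^m$ yield

$$\mathcal V_\infty\le\frac{4\,(2c\sqrt m)^m}{m!\,(2\pi\beta)^{m/2}}\le4\Big(\frac{2c^2e^2}{\pi m\beta}\Big)^{m/2}\le4\Big(\frac{22}{m\beta}\Big)^{m/2}.$$

*Upper bound in part 3.* In the original parametrization all scores lie in $[0,1]$. The reference policy therefore has $\Gamma_\infty\le e^{1/\beta}$. These two upper bounds and (11) give the stated order of $\log\mathcal V_\infty$.

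*Part 4.* Here $\Theta=[0,1]$ and $R=[-1,1]$. We have

$$\partial_\theta\pi^\star_\theta(y)=\pi^\star_\theta(y)\,\frac{r(y)-\psi'(\theta)}{\beta},\qquad \mathbb E_{\pi^\star_\theta}r=\psi'(\theta),\qquad \operatorname{Var}_{\pi^\star_\theta}r=\beta\psi''(\theta).$$

Bound $\nu(y)$ by $\pi_0(y)$ plus the integral of the positive part of this derivative. Summing over $y$ gives

$$V_\infty(I)\le1+\frac1{2\beta}\int_0^1\mathbb E_{\pi^\star_\theta}|r-\psi'(\theta)|\,d\theta\le1+\frac1{2\sqrt\beta}\Big(\int_0^1\psi''\Big)^{1/2}\le1+\frac1{\sqrt{2\beta}}.\qquad∎$$

### A.4 The Lower Bound for Every Pool

**Proof of Theorem 6.**

*Step 1: separated targets.* Choose $\lambda$ with $1/\mathcal E(\lambda)\ge\mathcal V_\infty/2$, and put $n=\lceil\mathcal V_\infty/2\rceil\le\mathcal V_\infty$. Lemma 1 gives an instance on $[n]$ with $\sum_ip_i\ge n/2$, where $p_i=\pi^\star_{\theta_i}(i)$. Call $i$ *good* if $p_i\ge1/4$. Since each $p_i\le1$, at least $n/3\ge\mathcal V_\infty/6$ indices are good.

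*Step 2: blocks and criteria.* Let $h$ be the largest power of two not exceeding $1/(200\epsilon^2)$. Then $h\ge2$ and $h>1/(400\epsilon^2)$. Put $k=\lceil\frac12\log_2d\rceil$.

Replace each response $i$ by a block of $kh$ responses $(i,j,b)$, with $j\in[k]$ and $b\in\mathbb F_h$. They keep the reward vector of $i$ and share its reference mass equally. Under $\theta_i$, each response in block $i$ has probability $p_i/(kh)$.

Fix a nontrivial additive character $\chi:\mathbb F_h\to\{\pm1\}$. For a uniformly random polynomial $Q$ of degree at most three over $\mathbb F_h$, the signs $\chi(Q(b))$ are uniform and four-wise independent. For $w\in\mathbb R^h$, the variable $X=\sum_bw_b\chi(Q(b))$ thus has $\mathbb EX^2=\|w\|^2$ and $\mathbb EX^4\le3\|w\|^4$. Hölder's inequality gives

$$\mathbb E|X|\ge\|w\|/\sqrt3.\tag{12}$$

For every $i\in[n]$, every $s\in\{\pm1\}^k$ and every such $Q$, include the criterion

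$$f_{i,s,Q}(i',j,b)=\mathbf 1\{i'=i\}\,s_j\,\chi(Q(b)).$$

The number of criteria is at most

$$n2^kh^4\le2\sqrt d\;\mathcal V_\infty\,200^{-4}\epsilon^{-8}\le d.$$

*Step 3: every good block is needed.* Suppose that $S$ omits at least half of a good block $i$. Let $\widehat\pi$ be any distribution on $S$, and define $w_j\in\mathbb R^h$ by

$$w_j(b)=\widehat\pi(i,j,b)-p_i/(kh).$$

If $S$ omits $\ell_j$ responses of row $j$, then

$$\|w_j\|\ge\frac{p_i\sqrt{\ell_j}}{kh}\ge\frac{p_i\,\ell_j}{kh\sqrt h}.$$

For each $Q$, choose $s$ to match the signs of the row sums, and then average over $Q$. By (12) and $\sum_j\ell_j\ge kh/2$, some criterion has error under $\theta_i$ at least

$$\sum_{j=1}^k\mathbb E_Q\Big|\sum_bw_j(b)\chi(Q(b))\Big|\ge\frac1{\sqrt3}\sum_j\|w_j\|\ge\frac1{8\sqrt{3h}}\ge\epsilon\sqrt{\frac{200}{192}}>\epsilon .$$

A serving set must therefore contain more than half of every good block. Its size is at least

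$$\frac{\mathcal V_\infty}6\cdot\frac{kh}2\ge\frac{\mathcal V_\infty\log_2d}{9600\,\epsilon^2}.$$

*Upper bound.* We use the following result of Anonymous (2027, Theorem 10 and the proof of Corollary 11). Suppose that $\Gamma_2(q)\le\Gamma$, that scores are 1-Lipschitz in $\theta$, and that $\Theta$ has a net of $N$ points at radius at most $\frac\beta2\log(1+\epsilon/4)$. Then PoolAlign attains error $\epsilon$ uniformly over $\Theta$ and $\mathcal F$, with probability at least $1-\delta$, from

$$O\Big(\Gamma\epsilon^{-2}\log\frac{4N(|\mathcal F|+1)}\delta\Big)$$

independent draws from $q$.

Scores are 1-Lipschitz in the metric of Section 5.2, and $\beta\epsilon/10\le\frac\beta2\log(1+\epsilon/4)$. Apply the result with $q=q^\star$, $\Gamma=\mathcal V_\infty$ and $\delta=1/2$, and use $N\le d$. ∎
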